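# A Sharp Threshold for Assembling Separate Multiple Testing Analyses

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $L$ independent studies each control the false discovery rate (FDR) at level $\alpha$, their merged discoveries need not. We give an inequality that implies FDR control and survives merging, and we construct versions of the Benjamini-Hochberg and Barber-Candès procedures that satisfy it. Each study works alone at the full level $\alpha$, and the FDR is at most $\alpha$ in finite samples on every union of studies. In regular models, a study loses only $O_P(1)$ of its discoveries. We then determine how many studies can be assembled. In a sparse two-group model with order $\kappa$ discoveries per study, there is a sharp threshold at $\log L=\kappa I$, for an explicit constant $I$. Below it, the loss remains bounded. Above it, any separate analyses that control the overall FDR leave almost every study without a discovery. Communication between the studies does not move the threshold for bounded loss.

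*Keywords:* Barber-Candès procedure; Benjamini-Hochberg procedure; Composition; False discovery rate; Leave-one-out analysis

## 1 Introduction

Large multiple testing problems are often analysed in parts, with one study for each laboratory, tissue or phenotype. Each study controls its own false discovery rate (FDR), typically by the Benjamini-Hochberg (BH) procedure [Benjamini and Hochberg, 1995] or the Barber-Candès (BC) procedure [Barber and Candès, 2015], and the lists are merged later. Efron [2008, Section 5] asked whether this is legitimate. He proved that it is for the Bayesian FDR and reported supporting simulations for BH, but left the finite-sample question open. Pournaderi and Xiang [2022] gave an asymptotic justification.

Li and Zhang [2025] approached the problem through e-values. They expressed BH, BC and their flexible versions (FBH and FBC) as instances of the e-BH procedure [Wang and Ramdas, 2022], and proposed to assemble the e-values of different data sets. Li and Zhang [2023] added data-dependent weights, with the aim of controlling the FDR both within each group and overall. These methods need a central second stage, and they do not guarantee that a study keeps its discoveries.

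In this work, we determine when independent studies can be assembled essentially without loss. We introduce a composable strengthening of FDR control (Theorem 1) and construct composable versions of BH, BC, FBH and FBC (Theorem 2). In regular models, the BH and BC versions lose a bounded number of discoveries (Theorem 3). Our main result gives the exact exponential number of studies up to which this is possible (Theorem 4). The procedure attaining it does not know the model, and the converse covers all separate procedures. We also find exactly what communication can add beyond the threshold (Theorem 5).

## 2 Preliminaries

### 2.1 False discovery rate of merged lists

A study tests hypotheses $H_1,\dots,H_n$, of which those indexed by $\mathcal H_0$ are true. If it makes $R$ rejections, $V$ of them false, its FDR is $\mathbb E[V/(1\vee R)]$. We fix $\alpha\in(0,1)$ and write $[n]=\{1,\dots,n\}$ and $\log^+x=\log(1\vee x)$. Studies with counts $(V_l,R_l)$, $l\in[L]$, control the FDR *on every union* if

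$$\mathbb E\left[\frac{\sum_{l\in\mathcal S}V_l}{1\vee\sum_{l\in\mathcal S}R_l}\right]\le\alpha\quad\text{for every fixed }\mathcal S\subset[L].\tag{1}$$

This includes group-wise and overall control. Separate BH analyses violate (1) under the global null, where their overall FDR is $1-(1-\alpha)^L$. Having many discoveries does not restore exact control.

**Proposition 1.** *Fix $N\ge1$. Let each of two independent studies have $N$ alternative p-values equal to zero and $n-N$ independent uniform null p-values. For all large $n$, the union of their level-$\alpha$ BH lists has FDR greater than $\alpha$.*

*Proof.* Given in Appendix B.1. □

### 2.2 The BH and BC procedures in a unified form

We use a discrete version of the unified form of Li and Zhang [2025]. A study has nested rejection regions indexed by $k\in[K]$. Let $q_i\in[K]\cup\{\infty\}$ be the first index whose region rejects $H_i$, and let $R(k)=\sum_i\mathbb 1\{q_i\le k\}$.

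**Assumption 1.** There are known bounds $0=F_i(0)\le\dots\le F_i(K)<1$ and a sigma field $\mathcal G$ that determines $\mathcal H_0$ and the alternative $q_i$. Given $\mathcal G$, the null $q_i$ are independent and satisfy $P(q_i\le k\mid\mathcal G)\le F_i(k)$.

Put $o_i(k)=F_i(k)/\{1-F_i(k)\}$. We estimate the number of false rejections at $k$, and one index ahead, by

$$m(k)=\sum_{i:q_i>k}o_i(k),\qquad m^+(k)=\sum_{i:q_i>k}o_i(k+1).$$

Note that $m(k+1)\le m^+(k)$.

**Example 1 (BH).** Suppose the null p-values are super-uniform, mutually independent and independent of the alternatives. Take $K=n$, $q_i=\min\{k\in[n]:p_i\le\alpha k/n\}$ and $F_i(k)=\alpha k/n$. Then $m(k)\le\alpha k$ whenever $R(k)\ge\alpha k$. BH rejects when $q_i\le T^\circ=\max\{k:R(k)\ge k\}$. The FBH regions $\varphi_i(p_i)\le t_k$ are covered by $F_i(k)=\varphi_i^{-1}(t_k)$, provided these bounds are below one.

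**Example 2 (BC).** Relabel the hypotheses in increasing order of the masked values $p_i\wedge(1-p_i)$. Let $q_i=i$ if $p_i<1/2$, and $q_i=\infty$ otherwise. Suppose that, given the masked values and the alternatives, the null p-values fall below $1/2$ independently, each with probability at most $1/2$. Then Assumption 1 holds with $K=n$ and $F_i(k)=\mathbb 1\{k\ge i\}/2$. Here $m(k)=k-R(k)$ and $m^+(k)=1+m(k)$. In the absence of ties, BC uses $T^\circ=\max\{k:1+m(k)\le\alpha R(k)\}$, with $\max\emptyset=0$. FBC and the knockoff filter fit the same form with other orderings.

### 2.3 Assembling e-values

If study $l$ has $n_l$ hypotheses and makes $R_l$ BH rejections, its nonzero e-values equal $n_l/(\alpha R_l)$. Suppose e-BH at level $\alpha$, applied to all these e-values with unit weights, makes $R>0$ rejections. Every contributing study must have $R_l\le Rn_l/\sum_jn_j$. Summing these inequalities shows that $R_l/n_l$ is the same in all studies. In every other case the second stage rejects nothing, unless the levels or weights are changed.

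## 3 Composable procedures

### 3.1 A composition theorem

For $w\ge0$, call a procedure *$(\alpha,w)$-composable* if

$$\mathbb E[V\,h(R)]\le\alpha\,\mathbb E[(R+w)\,h(R+1)]\tag{2}$$

for every nonincreasing $h:\{0,1,\dots\}\to[0,\infty)$.

**Theorem 1.** *Suppose the pairs $(V_l,R_l)$ are independent and study $l$ is $(\alpha,w_l)$-composable. Then the union over any $\mathcal S$ is $(\alpha,\sum_{l\in\mathcal S}w_l)$-composable. If $\sum_lw_l\le1$, then (1) holds.*

*Proof.* Given in Appendix A.1. □

The studies therefore share out $w$, and each keeps the whole of $\alpha$. The theorem also applies conditionally on $\mathcal G$, so the alternatives may be dependent across studies. From now on $0<w\le1$.

### 3.2 A general construction

A step-up procedure is more likely to jump to a large threshold when its null p-values happen to be small. We bound this selection effect by randomizing the borderline jumps. After a jump that is not borderline, we advance one index at a time, which needs no safety margin that grows with $R$ or $L$.

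A *candidate* $c$ consists of an index $k_c\in[K]$ and a function $g_c(q)\in[0,1]$. The function must be nonincreasing in each $q_i$ and depend on $q$ only through the values $q_i\wedge(k_c+1)$. Given finitely many candidates and $\rho\in\{0,1\}$, the procedure is as follows.

1. Draw independent uniform variables $\xi_c$. Candidate $c$ *fires* if $\xi_c\le g_c(q)$.
2. An index $k\in[K]$ is *secure* if $k=k_c$ for a candidate with $g_c(q)=1$. It is also secure if $k-1$ is secure and $m^+(k-1)\le\alpha\{R(k-1)-\rho\}_+$. In the latter case it is *secured by a step*.
3. Let $T$ be the largest index that is secure or belongs to a firing candidate, with $T=0$ if there is none. Reject $H_i$ when $q_i\le T$.

Let $q^{i\to s}$ be $q$ with $q_i$ replaced by $s$, and define

$$a_{ic}(s)=\mathbb 1\{q_i>k_c\}\frac{F_i(s)-F_i(s-1)}{1-F_i(k_c)},\qquad M_c=\sum_{i=1}^n\sum_{s=1}^{k_c}a_{ic}(s)\,g_c(q^{i\to s}).$$

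Let $\Gamma_c$ be the largest $g_{c'}(q)$ over candidates with $k_{c'}<k_c$ and $R(k_{c'})\ge1$, or zero if there is none.

**Theorem 2.** *Suppose Assumption 1 holds, and there are constants $\pi_c\ge0$ with $\sum_c\pi_c\le1$ such that almost surely*

$$M_c\le\alpha\{R(k_c)-\rho\}_+\,g_c(q)+\alpha\pi_c(w+\rho\Gamma_c)\quad\text{for all }c.\tag{3}$$

*Then the procedure is $(\alpha,w)$-composable, conditionally on $\mathcal G$.*

*Proof.* Given in Appendix A.2. □

**Example 3.** For p-values as in Example 1, use the regions $p_i\le u_k$, where

$$\frac{u_k}{1-u_k}=\frac{\alpha\{(k-1)\vee w\}}{n-k+1}.$$

Take $\rho=0$ and a single candidate with index $1$ and $g\equiv1$. Then (3) holds, and the step from $k$ to $k+1$ is allowed exactly when $R(k)\ge k$. The deterministic step-down procedure with critical values $u_k$ is thus composable. It is the procedure of Gavrilov et al. [2009] with $k$ replaced by $(k-1)\vee w$ in the numerator above. It can stop at the first index when no signal is very strong, which is why we need further candidates.

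### 3.3 Composable versions of the FBH and FBC procedures

Assume $\bar o_k=\max_io_i(k)>0$ for $k\in[K]$, and put

$$\delta_k=\frac{\alpha w}{k(k+1)\sum_io_i(k)},\qquad G_k(r,m)=\prod_{j=1}^r\left\{1\vee\frac{\alpha(r-j)}{m+j\bar o_k}\right\}.$$

The *count version* takes $\rho=0$ and one candidate at each index $k$, with

$$g_k=\mathbb 1\{m(k)\le\alpha R(k)\}\,\min\{1,\delta_kG_k(R(k),m(k))\}.$$

**Proposition 2.** *Under Assumption 1, the count version is $(\alpha,w)$-composable. On every data set, with $a=\alpha+\bar o_k$, the index $k$ is secure whenever*

$$\alpha R(k)-m(k)\ge a+\{2a\alpha R(k)\log^+(1/\delta_k)\}^{1/2}.\tag{4}$$

*Proof.* Given in Appendix B.2. □

The margin in (4) is needed only once, because the subsequent steps recover it. To state this precisely, let the p-values of a study be i.i.d. with a nonincreasing density $f_n$. Put $f_n^0(u)=1$ in the BH case and $f_n^0(u)=f_n(1-u)$ in the BC case. Suppose that, for a fixed $\eta\in(0,1)$, we have $f_n\ge\eta$ and there are points $u_n$, below $1/2$ in the BC case, with

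$$\alpha\int_0^{u_n}f_n\ge(1+\eta)\int_0^{u_n}f_n^0,\qquad\alpha f_n(u_n)\le(1-\eta)f_n^0(u_n).\tag{5}$$

At $u_n$, the estimated FDR is then below $\alpha$ and the estimated local FDR is above $\alpha$. Such points exist for a fixed positive decreasing density whenever the limiting threshold is interior. They also exist in sparse mixtures with signal proportion $\varepsilon_n\to0$ and alternative p-values of size $o_P(\varepsilon_n)$, where one can take $u_n=\alpha\varepsilon_n/2$.

**Theorem 3.** *Suppose (5) holds, $N_n=n\int_0^{u_n}f_n\to\infty$, and $\log(1/w)=o(N_n)$. Then the count version rejects all but $O_P(1)$ of the hypotheses rejected by the original BH or BC procedure at level $\alpha$.*

*Proof.* Given in Appendix A.3. □

## 4 The number of studies that can be assembled

### 4.1 An isotonic version of the BH and BC procedures

To reach the exact threshold, we use the shape of $R(\cdot)$ as well as its height. We work in Example 1 or 2 and take $\rho=1$.

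A *profile* $z$ consists of positive integers $d,B$ with $Bd\le n$, and integers $0=r_0<r_1<\dots<r_B\le n$ with nonincreasing increments. It describes $B$ blocks of $d$ indices and their target cumulative counts. Put $|z|=Bd+r_B$ and $\gamma_z=\alpha(1-\alpha)|z|^{-B-6}$, and define

$$\mu(s)=\begin{cases}\alpha d&\text{(BH)},\\1+(d-s)_+&\text{(BC)},\end{cases}\qquad J(s)=\int_0^s\log^+\frac{\alpha(u-2)}{\mu(u-1)}\,du.$$

The function $J$ is convex and nondecreasing. For $0=y_0\le y_1\le\dots\le y_j$, let $s_1\ge\dots\ge s_j$ be the slopes of the least concave majorant of the points $(b,y_b)$, $0\le b\le j$. Set $\Phi_j(y)=\sum_{b\le j}J(s_b)$ and $\Phi_0=0$.

Call $z$ *eligible* if the $B$ numbers $J(r_b-r_{b-1})+\log\gamma_z$ are nonnegative and sum to at least $\log(1/w)$. With $y_b=R(bd)\wedge r_b$, put

$$g_{z,j}=\gamma_z^{\,j-B}\exp\{\Phi_j(y)-\Phi_B(r)\},\qquad0\le j\le B.$$

The *isotonic version* has a candidate with index $jd$ and function $g_{z,j}$ for every eligible $z$ and every $j\in[B]$. Its only inputs besides the data are $\alpha$ and $w$.

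**Proposition 3.** *In Examples 1 and 2, the isotonic version is $(\alpha,w)$-composable. If $z$ is eligible and $R(bd)\ge r_b$ for all $b\in[B]$, then $Bd$ is secure.*

*Proof.* Given in Appendix B.3. □

### 4.2 The sharp threshold

In a *two-group model*, the pairs of truth labels and p-values are i.i.d. We consider the model with uniform nulls and marginal density

$$f_n(p)=1-\varepsilon_n+\psi(np/\kappa),\qquad\varepsilon_n=\int_0^1\psi(np/\kappa)\,dp,\tag{6}$$

where $\kappa=\kappa_n\to\infty$ and $\kappa/n\to0$. The fixed function $\psi\ge0$ is nonincreasing on $(0,\infty)$, and $\psi$ and $\psi\log^+\psi$ are integrable. Put $\nu=1+\psi$, the limiting reciprocal of the local FDR. We assume $\alpha\nu(0+)>1$, so that BH and BC make order $\kappa$ discoveries. For $\beta\in[\alpha,1)$, define

$$I_{\rm BH}(\beta)=\int_{\beta\nu>1}\left\{\nu\log(\beta\nu)-\nu+\frac1\beta\right\}dx,$$

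$$I_{\rm BC}(\beta)=\int_{\beta\nu>1}\left\{\nu\log(\beta\nu)-(1+\nu)\log\frac{\beta(1+\nu)}{1+\beta}\right\}dx.$$

Both functions are finite, positive, continuous and strictly increasing. We write $I$ for the one under consideration.

Call a rule for $L$ independent studies *valid* if its overall FDR is at most $\alpha$ whenever each study follows a two-group model. Here the null density is uniform in the BH case, and is any density symmetric about $1/2$ in the BC case. Call the rule *separate* if each study's list depends only on its own p-values and its own independent random seed. Different studies may use different procedures.

**Theorem 4.** *Suppose $(\log L)/\kappa\to\zeta\in[0,\infty)$.*

*(i) Let $\zeta<I(\alpha)$, and let $L$ independent studies use the isotonic version with $w=1/L$. Then (1) holds. A study that follows (6) keeps all but $O_P(1)$ of its level-$\alpha$ BH or BC discoveries, whatever the distributions of the other studies.*

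*(ii) Let $\zeta>I(\alpha)$, and let the studies follow (6). For every valid separate rule, the expected fraction of studies that make any rejection tends to zero.*

*Proof.* Given in Appendix A.4. □

Part (ii) requires only overall FDR control. Neither composability nor control on every union therefore lowers the threshold. As an illustration, suppose the alternatives lie in a region where the local FDR is $\alpha/2$ and $N$ p-values are expected. Then $\kappa I_{\rm BH}(\alpha)\sim(\log2-1/2)N$.

### 4.3 The effect of communication

Let $\beta^*=\inf\{\beta\in[\alpha,1):I(\beta)>\zeta\}$, with $\inf\emptyset=1$. If $\zeta>I(\alpha)$, then $\beta^*>\alpha$.

**Theorem 5.** *Suppose $(\log L)/\kappa\to\zeta\in(I(\alpha),\infty)$.*

*(i) For each $\beta\in(\alpha,\beta^*)$, there are two-group models $Q_n$ with the following property. If one uniformly chosen study follows (6) and the others follow $Q_n$, then any valid rule, even one that sees all the data, makes a rejection with probability at most $\alpha/\beta+o(1)$.*

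*(ii) For each $\beta\in(\beta^*,1)$, toss one shared coin with success probability $\alpha/\beta$. On success, let each study use the isotonic version at level $\beta$ with $w=1/L$. On failure, reject nothing. Then (1) holds. Given success, a study that follows (6) keeps all but $O_P(1)$ of its level-$\alpha$ discoveries.*

*Proof.* Given in Appendix A.5. □

If $\beta^*=1$, the rule that rejects everything with probability $\alpha$ plays the role of (ii). The best probability with which a study can be guaranteed its discoveries is thus $\alpha/\beta^*<1$. For this worst-case guarantee, full communication is worth no more than one shared coin.

# Appendices

## A Proofs of the main results

We begin with two lemmas, which are proved in Appendix B. Let $s_0=1$ in the BH case and $s_0=1/(1+\alpha)$ in the BC case, and put $W(k)=R(k)-s_0k$. Examples 1 and 2 give, for either value of $\rho$ and $k<n$,

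$$W(k)\ge2\ \Longrightarrow\ m^+(k)\le\alpha\{R(k)-\rho\}_+.\tag{7}$$

They also give $W(T^\circ)\ge0$. Given $u_n$, let $k_1=\lceil nu_n/\alpha\rceil$ in the BH case. In the BC case, let $k_1$ be the number of masked values at most $u_n$.

**Lemma A.1.** *Suppose the p-values are i.i.d. with a nonincreasing density $f_n\ge\eta$ that satisfies the second inequality in (5). If $k_1$ is secure with probability tending to one, then $\{R(T^\circ)-R(T)\}_+=O_P(1)$.*

**Lemma A.2.** *For $\beta\in(\alpha,1)$, there are two-group models $Q_n$, with uniform nulls in the BH case and symmetric nulls in the BC case, whose local FDR is everywhere at least $\beta-o(1)$. The likelihood ratio $Z$ of (6) to $Q_n$ for one study satisfies $\log Z\le\kappa\{I(\beta)+o_P(1)\}$ under (6).*

### A.1 Proof of Theorem 1

*Proof.* Let $R=\sum_{l\in\mathcal S}R_l$. Condition on the studies other than $l$, and apply (2) to the function $h(\cdot+R-R_l)$. This gives

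$$\mathbb E[V_lh(R)]\le\alpha\,\mathbb E[(R_l+w_l)h(R+1)].$$

Summing over $l\in\mathcal S$ proves the first claim. With $h(r)=1/(1\vee r)$, the FDR of the union is at most $\alpha\,\mathbb E[(R+\sum_{l\in\mathcal S}w_l)/(R+1)]\le\alpha$. □

### A.2 Proof of Theorem 2

*Proof.* We condition on $\mathcal G$ throughout, and write $R=R(T)$ and $h_c=h(R(k_c)+1)$. The definition of the procedure gives two facts.

(a) $T$ is nonincreasing in each $q_i$.

(b) Whether $k$ is secure or belongs to a firing candidate depends on $q$ only through the values $q_i\wedge(k+1)$. Whether $k$ is secured by a step depends only on the values $q_i\wedge k$.

*Step 1: leaving one hypothesis out.* We show that, for each null $i$,

$$\begin{aligned}\mathbb E[\mathbb 1\{q_i\le T\}h(R)]\le{}&\mathbb E[\mathbb 1\{q_i>T\}o_i(T)h(R+1)]\\&+\sum_c\mathbb E\Big[h_c\mathbb 1\{T<k_c\}\sum_{s\le k_c}a_{ic}(s)\mathbb 1\{\xi_c\le g_c(q^{i\to s})\}\Big].\end{aligned}\tag{8}$$

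Condition on $\xi$ and on the $q_j$ with $j\ne i$. Let $T(s)$ be the threshold when $q_i=s$, let $T_0=T(\infty)$, and let $R_{-i}(k)=\sum_{j\ne i}\mathbb 1\{q_j\le k\}$. Let $t$ be the largest $s\in[K]$ with $T(s)\ge s$, or zero if there is none.

By (a), $t\ge T_0$, and $H_i$ is rejected exactly when $q_i\le t$. If $s>t$, then $T(s)<s$, so (a) and (b) give $T(s)=T_0$.

Suppose first that $t=T_0$. Rejection of $H_i$ implies $R\ge R_{-i}(T_0)+1$. The conditional left side of (8) is therefore at most

$$F_i(T_0)\,h(R_{-i}(T_0)+1)\le P(q_i>T_0)\,o_i(T_0)\,h(R_{-i}(T_0)+1).$$

This is the conditional first term on the right of (8).

Suppose next that $t>T_0$. When $q_i=t$, some candidate $c$ with $k_c\ge t$ fires. Otherwise $T(t)$ would be secured by a chain of steps starting below $t$. Then $t$ would be secured by a step, and (b) would give $T_0\ge t$, a contradiction.

This candidate fires for every value $q_i\le t$. Hence the conditional left side of (8) is at most

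$$F_i(t)\,h(R_{-i}(k_c)+1)\le h(R_{-i}(k_c)+1)\sum_{s\le k_c}\{F_i(s)-F_i(s-1)\}\mathbb 1\{\xi_c\le g_c(q^{i\to s})\}.$$

The event $q_i>k_c$ has probability at least $1-F_i(k_c)$. On that event, $T=T_0<k_c$ and $R(k_c)=R_{-i}(k_c)$. The last display is thus bounded by the conditional term for $c$ in (8). This proves (8).

*Step 2: averaging over the randomization.* Sum (8) over the nulls, and enlarge the right side by including all $i$. Now condition on $q$. Let $S$ be the largest index secured by a step, or zero if there is none. Order the candidates so that $k_c$ is nondecreasing, and put

$$E_c=\{S<k_c\text{, and no candidate after }c\text{ fires}\}.$$

The event $E_c$ is independent of $\xi_c$ and of the uniform variables of earlier candidates. We have $\{T<k_c\}\subset E_c\cap\{\xi_c>g_c\}$ and $\sum_{i,s}a_{ic}(s)=m(k_c)$. The second terms of (8) therefore contribute at most

$$\sum_ch_cP(E_c)\{M_c-m(k_c)g_c\}.$$

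The events $E_c\cap\{c\text{ fires}\}$ partition $\{T>S\}$, and $T=k_c$ on the event indexed by $c$. The first terms of (8) therefore contribute

$$\mathbb E[m(T)h(R+1)\mathbb 1\{T=S\}]+\sum_ch_cP(E_c)m(k_c)g_c.$$

On $\{T=S\}$ we have $m(T)\le\alpha(R-\rho)_+$, because $m(0)=0$ and $m(S)\le m^+(S-1)$ when $S>0$. Adding the two contributions and applying (3) gives the bound

$$\alpha\,\mathbb E[(R-\rho)_+h(R+1)]+\alpha\sum_c\pi_c\,h_cP(E_c)(w+\rho\Gamma_c).\tag{9}$$

On $E_c$ we have $T\le k_c$, so $h_cP(E_c)\le\mathbb E[h(R+1)]$. If in addition the candidate attaining $\Gamma_c$ fires, then $R\ge1$. Hence

$$h_cP(E_c)\Gamma_c\le\mathbb E[h(R+1)\mathbb 1\{R\ge1\}].$$

Since $(R-\rho)_++\rho\mathbb 1\{R\ge1\}=R$, the bound (9) is at most $\alpha\,\mathbb E[(R+w)h(R+1)]$. Averaging over $q$ proves (2). □

### A.3 Proof of Theorem 3

*Proof.* By Chebyshev's inequality and (5), in both cases

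$$R(k_1)=N_n\{1+o_P(1)\},\qquad m(k_1)\le\frac{\alpha N_n}{1+\eta}+o_P(N_n).$$

Moreover, $\bar o_{k_1}$ is bounded, and $k_1$ and $\sum_io_i(k_1)$ are $O_P(N_n)$. It follows that $\log^+(1/\delta_{k_1})=o_P(N_n)$. So (4) holds at $k_1$ with probability tending to one, and Lemma A.1 applies. □

### A.4 Proof of Theorem 4

*Proof of (i).* Proposition 3 and Theorem 1 give (1).

Put $\Lambda(x)=\int_0^x\nu$. Under (6), the numbers of p-values below $\kappa x/n$ and above $1-\kappa x/n$, divided by $\kappa$, converge in probability to $\Lambda(x)$ and $x$. By monotonicity, $R(\lfloor\kappa v\rfloor)/\kappa\to\bar R(v)$ in probability, uniformly on compact sets, where

$$\bar R(v(x))=\Lambda(x),\qquad v(x)=\begin{cases}x/\alpha&\text{(BH)},\\x+\Lambda(x)&\text{(BC)}.\end{cases}$$

The function $\bar R$ is concave. Its slope is $\alpha\nu$ for BH and $\nu/(1+\nu)$ for BC, and it exceeds $s_0$ exactly where $\alpha\nu>1$.

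For $s>s_0$, define

$$J_0(s)=\begin{cases}s\log s-s+1&\text{(BH)},\\s\log(s/s_0)+(1-s)\log\{(1-s)/(1-s_0)\}&\text{(BC)},\end{cases}$$

with $s<1$ in the BC case. Put $J_0(s)=0$ for $s\le s_0$. Then $J(\lfloor sd\rfloor)/d\to J_0(s)$ as $d\to\infty$, and a change of variables gives

$$I(\alpha)=\int_0^\infty J_0(\bar R'(v))\,dv.$$

Approximate this integral by lower Riemann sums, using the left derivative. We obtain fixed $\ell>0$, $B$ and $\sigma_1\ge\dots\ge\sigma_B>s_0$ such that

$$\sigma_b<\bar R'(b\ell),\qquad\ell\sum_bJ_0(\sigma_b)>\zeta.$$

Take $d=\lceil\kappa\ell\rceil$ and $r_b-r_{b-1}=\lfloor\sigma_bd\rfloor$. Since $\log(1/\gamma_z)=O(\log\kappa)$, this profile is eligible for large $n$. Also $\lim r_b/\kappa<\bar R(b\ell)$ for each $b$. By Proposition 3, $Bd$ is secure with probability tending to one.

The concave function $\alpha\Lambda(x)-x$ is positive near zero and has a unique positive root. Choose $x_1$ just below that root, so that $\alpha\nu(x_1)<1$ and $v(x_1)>B\ell$. Put $u_n=\kappa x_1/n$. The second inequality in (5) holds for some $\eta$ and all large $n$, and $k_1/\kappa\to v(x_1)$ in probability.

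The function $\bar R(v)-s_0v$ is positive on a neighbourhood of $[B\ell,v(x_1)]$. With probability tending to one, $W(k)\ge2$ for all $Bd\le k\le k_1$. By (7), $k_1$ is then secure, and Lemma A.1 completes the proof. □

*Proof of (ii).* Choose $\beta>\alpha$ and $a$ with $I(\beta)<a<\zeta$, and take $Q_n$ from Lemma A.2. Suppose all studies follow $Q_n$. Given the p-values and the random seeds, each hypothesis is null with probability at least $\beta-o(1)$. Every valid rule therefore satisfies

$$Q_n^{\otimes L}(\text{some rejection})\le\alpha/\beta+o(1).\tag{10}$$

For a separate rule, let $b_l$ be the $Q_n$-probability that study $l$ makes a rejection. By (10), $\prod_l(1-b_l)$ is bounded away from zero, so $\sum_lb_l=O(1)$.

Under (6), study $l$ makes a rejection with probability at most $e^{a\kappa}b_l+P(Z>e^{a\kappa})$. The average over $l$ is $O(e^{a\kappa}/L)+o(1)$, which tends to zero. □

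### A.5 Proof of Theorem 5

*Proof.* For (i), choose $a$ with $I(\beta)<a<\zeta$, and take $Q_n$ from Lemma A.2. Let $Z_l$ be the likelihood ratio of study $l$, and put

$$\bar Z=L^{-1}\sum_lZ_l\mathbb 1\{Z_l\le e^{a\kappa}\}.$$

Under $Q_n^{\otimes L}$, this variable has mean at most one and variance at most $e^{a\kappa}/L\to0$. When one uniformly chosen study follows (6), any event $E$ thus has probability at most

$$\mathbb E_{Q_n^{\otimes L}}[\bar Z\,\mathbb 1_E]+P(Z>e^{a\kappa})\le Q_n^{\otimes L}(E)+o(1).$$

Now apply (10), which holds for every valid rule.

For (ii), apply Theorem 4(i) at level $\beta$, where $I(\beta)>\zeta$. The FDR on any union is at most $(\alpha/\beta)\beta=\alpha$. The original procedure's list at level $\beta$ contains its list at level $\alpha$, which gives the last claim. □

## B Additional proofs

### B.1 Proof of Proposition 1

*Proof.* Put $n_0=n-N$ and $\chi(v)=v/(v+N)$. With independent uniform nulls, BH has FDR exactly $\alpha n_0/n$ [Benjamini and Yekutieli, 2001]. Thus $\mathbb E[\chi(V_l)]=\alpha n_0/n$, and $P(V_l\ge1)\ge\alpha n_0/n$.

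The merged false discovery proportion is $\chi\{(V_1+V_2)/2\}$. By concavity, its mean is at least

$$\frac{\alpha n_0}{n}+P(V_1=0)\,P(V_2\ge1)\inf_{v\ge1}\{\chi(v/2)-\chi(v)/2\}.$$

The infimum is positive, so it suffices to bound $P(V_1=0)$ away from zero.

Let $U_{(j)}$ be the ordered null p-values, $\beta=(1+\alpha)/2$ and $a=\alpha\beta N/(\beta-\alpha)$. Since $\alpha(N+j)\le a\vee\beta j$, we have $V_1=0$ if $U_{(1)}>a/n$ and $U_{(j)}>\beta j/n_0$ for all $j$. The second event has probability $1-\beta$, by the same FDR identity under the global null. Both events are increasing, so Harris's inequality gives $P(V_1=0)\ge(1-a/n)^{n_0}(1-\beta)$. □

### B.2 Proof of Proposition 2

*Proof.* The function $G_k$ is nondecreasing in $r$ and nonincreasing in $m$, so each $g_k$ defines a candidate. Write $r=R(k)$ and $m=m(k)$. If $m=0$, then $M_k=0$.

Suppose $m>0$. Moving some $q_i>k$ into $[k]$ changes $(r,m)$ to $(r+1,m-o_i(k))$. Shifting the index in the product gives

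$$G_k(r+1,m-o_i(k))\le G_k(r+1,m-\bar o_k)=G_k(r,m)\,(1\vee\alpha r/m).$$

If $m\le\alpha r$, this yields $M_k\le\alpha rg_k$. If $m>\alpha r$, the right side equals one, so $M_k\le m\delta_k\le\alpha w/\{k(k+1)\}$. Thus (3) holds with $\pi_k=1/\{k(k+1)\}$.

For the second claim, put $\Delta=\alpha r-m\ge a$. Using $\log x\ge1-1/x$, we get

$$\log G_k(r,m)\ge\sum_{j\ge1}\frac{(\Delta-ja)_+}{\alpha r}\ge\frac{(\Delta-a)^2}{2a\alpha r}.$$

Hence (4) implies $g_k=1$. □

### B.3 Proof of Proposition 3

*Proof.* Let $y,y'$ have majorants $Y,Y'$ on $[0,j]$, with slopes $s,s'$. Put $\lambda_b=J'(s'_b)$ and $\lambda_{j+1}=0$, which gives a nonincreasing sequence. Convexity and summation by parts give

$$\Phi_j(y')-\Phi_j(y)\le\sum_{b\le j}(\lambda_b-\lambda_{b+1})(Y'_b-Y_b)\le\sum_{b\le j}(\lambda_b-\lambda_{b+1})(y'_b-y_b).\tag{11}$$

The last step uses $Y_b\ge y_b$, and $Y'_b=y'_b$ whenever $\lambda_b>\lambda_{b+1}$.

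By (11), $\Phi_j$ is nondecreasing in $y$, so $g_{z,j}$ is nonincreasing in $q$. Since $y\le r$, eligibility gives $g_{z,j}\le1$ and $g_{z,0}\le w$. If $y=r$, then $g_{z,B}=1$, which proves the second claim.

It remains to verify (3) for $c=(z,j)$. Moving some $q_i>jd$ into block $b$ leaves $y_1,\dots,y_{b-1}$ unchanged and raises each later coordinate by at most one. The slopes satisfy

$$s_b=\min_{0\le a<b}\ \max_{b\le a'\le j}\frac{y_{a'}-y_a}{a'-a}$$

[Robertson et al., 1988, Chapter 1], so $s'_b\le s_b+1$. By (11), the move multiplies $g_c$ by at most

$$D_b=e^{J'(s_b+1)}=1\vee\frac{\alpha(s_b-1)}{\mu(s_b)}.$$

Let $A_b$ be the sum of $a_{ic}(s)$ over all $i$ and over $s$ in block $b$. Then $M_c\le g_c\sum_bA_bD_b$.

For BH, $A_b=\alpha d\{n-R(jd)\}/(n-\alpha jd)$. This is at most $\mu(s_b)/(1-\alpha)$, and at most $\mu(s_b)$ if $R(jd)\ge\alpha jd$.

For BC, $A_1+\dots+A_b=bd-R(bd)\le bd-y_b$. The sequence $D_b$ is nonincreasing and changes only at vertices of $Y$, where $y_b=Y_b$. Summation by parts gives

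$$\sum_bA_bD_b\le\sum_b(d-s_b)D_b\le\sum_b\mu(s_b)D_b.$$

In both cases $\mu(s_b)D_b=\mu(s_b)\vee\alpha(s_b-1)$.

*Case 1: $\alpha(s_j-1)\ge\mu(s_j)$.* The same inequality then holds for all $b\le j$. For BH it implies $R(jd)\ge jd$. For both procedures we obtain

$$M_c\le\alpha(y_j-j)g_c\le\alpha\{R(jd)-1\}g_c.$$

*Case 2: $\alpha(s_j-1)<\mu(s_j)$.* Then $J(s_j)=0$. Let $j'<j$ be the left endpoint of the last linear piece of $Y$. We have $\Phi_j(y)=\Phi_{j'}(y)$, so $g_c\le\gamma_zg_{z,j'}$. Therefore

$$M_c\le\frac{g_c}{1-\alpha}\sum_{b\le j}(d+1+s_b)\le\frac{2|z|\gamma_z}{1-\alpha}\,g_{z,j'}=\alpha\pi_c\,g_{z,j'},\qquad\pi_c:=2|z|^{-B-5}.$$

If $R(j'd)\ge1$, then $g_{z,j'}\le\Gamma_c$. Otherwise $\Phi_{j'}(y)=0$ and $g_{z,j'}\le g_{z,0}\le w$. Thus (3) holds in both cases.

Finally, there are at most $N^B$ profiles with $B$ blocks and $|z|=N$, and $B\le N$. Hence $\sum_c\pi_c\le2\sum_{N\ge2}N^{-3}<1$. □

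### B.4 Proof of Lemma A.1

*Proof.* Reveal the regions in increasing order, conditioning first on the masked values in the BC case. Given the past, $R(k)-R(k-1)$ is binomial. Call its conditional mean $e_k$. We claim that there is a constant $\bar s<s_0$ such that, with probability tending to one, $e_k\le\bar s$ for all $k>k_1$.

For BC, the increment is Bernoulli with odds at most $(1-\eta)/\alpha$, which gives the claim. For BH,

$$e_k\le(1-\eta)\frac{n-R(k-1)}{n-\mathbb E[R(k-1)]}.$$

The denominator is at least $n\eta(1-\alpha)$. By the Dvoretzky-Kiefer-Wolfowitz inequality, the fraction tends to one in probability, uniformly in $k$. The claim follows.

Let $\tau$ be the first $k\ge k_1$ with $W(k)<2$, or $n$ if there is none. If $k_1$ is secure, then $T\ge\tau$ by (7). Choose $\lambda>0$ and $a\in(0,1)$ with $\bar s(e^\lambda-1)\le(1-a)\lambda s_0$. From time $\tau$ on,

$$\exp\Big[\lambda\{R(k)-R(\tau)\}-(e^\lambda-1)\sum_{j=\tau+1}^ke_j\Big]$$

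is a nonnegative supermartingale that starts at one.

Suppose $T^\circ>\tau$, and put $X=R(T^\circ)-R(\tau)$. Since $W(T^\circ)\ge0$ and $W(\tau)<2$, we have $s_0(T^\circ-\tau)\le X+2$. On the event in the claim, the supermartingale at $T^\circ$ is therefore at least $e^{a\lambda X-2\lambda}$. Ville's maximal inequality gives, for $x>0$,

$$P\{R(T^\circ)-R(T)\ge x\}\le e^{2\lambda-a\lambda x}+o(1).$$

□

### B.5 Proof of Lemma A.2

*Proof. BH case.* Let $Q_n$ be the model (6) with $\psi$ replaced by $\psi\wedge(1/\beta-1)$. Denote its density by $\tilde f_n$ and its signal proportion by $\tilde\varepsilon_n=o(1)$. Its local FDR is at least $\beta(1-\tilde\varepsilon_n)$.

Put $x_i=np_i/\kappa$ and $A=\{x:\beta\nu(x)>1\}$, which is a bounded interval. For $x_i\in A$,

$$f_n(p_i)/\tilde f_n(p_i)\le\beta\nu(x_i)/(1-\tilde\varepsilon_n).$$

There are $O_P(\kappa)$ such points. They contribute at most $\kappa\{\int_A\nu\log(\beta\nu)+o_P(1)\}$ to $\log Z$. To see this, truncate the logarithm, apply Chebyshev's inequality to the truncated sum, and apply Markov's inequality to the remainder.

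For $x_i\notin A$, the log ratio is at most $-(\varepsilon_n-\tilde\varepsilon_n)/\nu(x_i)$. For large $n$,

$$\varepsilon_n-\tilde\varepsilon_n=\frac\kappa n\int_A(\nu-1/\beta).$$

Each $x_i$ tends to infinity in probability, so $\sum_{x_i\notin A}1/\nu(x_i)=n\{1+o_P(1)\}$. Adding the two contributions proves the bound.

*BC case.* Given the masked value $u$, a p-value lies below $1/2$ with probability

$$t(u)=\frac{f_n(u)}{f_n(u)+f_n(1-u)}\ge\frac12.$$

Let $Q_n$ keep the law of the masked value and replace $t(u)$ by $t(u)\wedge(1+\beta)^{-1}$. Denote its density by $\tilde f_n$, and take $\tilde f_n(p)\wedge\tilde f_n(1-p)$ as the null component. This component is symmetric, and the local FDR is at least $\beta$.

A p-value contributes to $\log Z$ only if $t(u)>(1+\beta)^{-1}$. This confines $nu/\kappa$ to a bounded set and has probability $O(\kappa/n)$. Given such a $u$, the contribution has a bounded second moment. Its mean is the Kullback-Leibler divergence between the Bernoulli laws with parameters $t(u)$ and $(1+\beta)^{-1}$.

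Since $f_n(\kappa x/n)\to\nu(x)$ and $f_n(1-\kappa x/n)\to1$, dominated convergence gives $\mathbb E[\log Z]=\kappa\{I_{\rm BC}(\beta)+o(1)\}$. The variance is $O(\kappa)$, which proves the bound. □

## C Additional discussions

**Remark C.1.** Several ingredients have earlier sources. The use of odds to compare $\{q_i\le k\}$ with $\{q_i>k\}$ comes from Gavrilov et al. [2009], and its heterogeneous form from Döhler et al. [2018]. Stepping down from an intermediate index goes back to Tamhane et al. [1998]. For constant $h$, inequality (2) is the marginal FDR criterion of Foster and Stine [2008], and $\alpha w$ plays the role of their initial wealth. Randomizing a selection to limit its effect is familiar from Tian and Taylor [2018]. The statistic $\Phi_j$ is a slightly shifted order-restricted log-likelihood ratio [Robertson et al., 1988], and the converse proofs use standard changes of measure.

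**Remark C.2.** Other methods for grouped hypotheses have different targets. Benjamini and Bogomolov [2014] control an average error over selected families. The p-filter [Barber and Ramdas, 2017] adds a guarantee in which each group counts as one discovery. Zrnic et al. [2020] control the FDR over initial segments of a sequence of batches, using levels that depend on the earlier batches.

**Remark C.3.** Unlike the e-value assembly of Li and Zhang [2025], Theorem 1 needs independence between studies. Under arbitrary dependence between them, (2) still gives $\sum_l\mathbb E[V_l]\le\alpha(1+\sum_l\mathbb E[R_l])$ when $\sum_lw_l\le1$. The count version can be computed in polynomial time, but we give no efficient algorithm for the isotonic version. The exact threshold is proved for the model (6), and the boundary case $\zeta=I(\alpha)$ is not treated.
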